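# Minimax Policy Optimization from Biased Logs and Limited Online Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

A contextual bandit learner often holds a long log from a poorly documented policy and can afford only a short online experiment. We determine what the two are worth together. With no model of the rewards or of the logging policy, we find the minimax regret over finite policy classes up to one logarithmic factor. The rate is a joint function of the log size, the online budget, the coverage, the number of actions, the reward sparsity and the error in the recorded propensities. Two deployments match full adaptivity, while one does not in general. For sparse rewards and propensities known within a constant factor, the online budget is independent of both the coverage and the number of actions. Our main tool is *coverage cloning*: from logged contexts and actions alone, we build a policy that covers every candidate policy almost as well as the unknown logging policy does. We also show that a deterministic policy class is learnable from a covering log and online exploration exactly when it is learnable from full supervision.

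## 1 INTRODUCTION

Contextual bandits model decisions in which a learner sees a context, picks an action and observes the reward of that action alone. To compete with a policy class $\Pi$ to accuracy $\epsilon$, an online learner needs about $Kd/\epsilon^2$ rounds, where $K$ is the number of actions and $d=\log|\Pi|$ (Agarwal et al., 2014). This is prohibitive when interaction is costly or the action set is large.

Logged data offer another route. If the density ratio between a good policy and the logging policy is at most $C$, then about $Cd/\epsilon^2$ logged rounds suffice, whatever $K$ is. That guarantee needs the exact logging probabilities, or propensities. If they are wrong by a constant factor and no reward model is available, no amount of logged data identifies the better of two policies.

Yang et al. (2023) combine the two sources. They propose a distributionally robust policy gradient method for heavily biased logs, and find experimentally that a little online exploration improves it. Their analysis covers the offline method, with known propensities and a bounded density ratio at every iterate. They leave exploration under a budget open. This raises the question: *what is the smallest regret attainable from $N$ logged rounds and $m\le N$ online rounds, and how should the online rounds be spent?*

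We answer this question in the minimax sense. Suppose the propensities are recorded within a factor $\Gamma\in[1,\infty]$, and the rewards of all actions sum to at most $s$ on average. Classification with bandit feedback has $s=1$. For $K\ge C$, the minimax regret is, up to a factor $O(\log C)$,

$$
\min\Bigg\{1,\ \ \underbrace{\Gamma-1+\sqrt{\frac{Cd}{N}}}_{\text{no deployment}},\ \ \underbrace{\frac{Cd}{N}+\sqrt{\frac{\min(\Gamma s,C)\,d}{m}}}_{\text{one deployment}},\ \ \underbrace{\frac{Cd}{m}+\sqrt{\frac{sd}{m}}}_{\text{two deployments}}\Bigg\}.
$$

The closest earlier results are those of Erez et al. (2024, 2026) on online learning with sparse rewards, which reach sample complexity $\widetilde O(sd/\epsilon^2+Kd/\epsilon)$. Their exploration starts from the uniform distribution over actions. A log should be able to replace $K$ by $C$ there. The obstacle is that the learner cannot run an unknown logging policy, and cannot estimate it without a model. We show that its coverage can nevertheless be reproduced.

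Our contributions are the following.

- **Coverage cloning (Theorem 4.1).** For an arbitrary logging policy, we learn a policy that preserves its coverage of every member of $\Pi$. The density ratio grows by any prescribed factor $c>1$, and the uncovered mass grows by $O_c(Cd/N)$. No mixture of policies in $\Pi$ can guarantee this.
- **The minimax regret (Theorem 4.5).** We give upper and lower bounds in $(N,m,d,C,K,s,\Gamma)$ for every number of deployments. They match within $O(\log\min\{C,K\})$.
- **Learnability (Theorem 4.7).** A deterministic class is learnable from a covering log without propensities, plus online exploration, if and only if its DS dimension is finite. Neither source suffices alone.

## 2 RELATED WORK

**Offline Policy Optimization** Pessimistic importance weighting attains regret of order $\sqrt{Cd/N}$ with exact propensities (Gabbianelli et al., 2024; Sakhi et al., 2024; Jin et al., 2025). Our selection step uses the logarithmic smoothing estimator of Sakhi et al. (2024). Kallus and Zhou (2018) study policy improvement when propensities are known only within a bounded factor. Robins and Ritov (1997) show that unknown propensities obstruct estimation when contexts are rich. We use their device to remove hidden confounding from our hard instances.

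**Combining Offline and Online Data** For tabular problems, Xie et al. (2021) show that fine-tuning a reference policy is, in the worst case, no easier than the better of offline and online learning. Later work obtains gains with tabular, linear or realizable value models (Li et al., 2023; Wagenmaker and Pacchiano, 2023; Song et al., 2023), including with biased logs (Han et al., 2026). Douglas et al. (2026) study the design of logging policies for evaluation. Our setting has no reward model.

Our design step adapts the low-variance exploration of Erez et al. (2024, 2026). With exact propensities and deterministic policies, our one-deployment upper bound is close to theirs with $C$ in place of $K$. The new parts are coverage cloning, the treatment of inexact or absent propensities, and the joint lower bounds.

**Learning Coverage** Chen et al. (2025) bound the coverage of a fitted model, mainly when the model class contains the data distribution or a model that covers it. For convex classes, first-order optimality of maximum likelihood controls an average density ratio without that assumption (Li and Barron, 1999). Proposition 4.3 shows that mixtures cannot preserve a uniform ratio. Joshi et al. (2025) learn from an arbitrary demonstrator under a realizable reward class.

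Our cloning guarantee is a one-sided, fast-rate relative of improper density estimation (Bousquet et al., 2019, 2021). Its proof combines the product update of Cesa-Bianchi et al. (2007) with the defensive forecasting idea of predicting so that the total weight cannot grow (Vovk et al., 2005).

## 3 PROBLEM SETUP

The context set $\mathcal X$ and action set $\mathcal A$ are countable, and $K=|\mathcal A|$ may be infinite. Each round draws an independent pair $(x,r)\sim P$, where $r\in[0,1]^{\mathcal A}$ is a hidden reward vector. A policy has value

$$V^\pi=\mathbb E\sum_a\pi(a|x)\,r(a).$$

The learner knows a class $\Pi$ of possibly stochastic policies and a number $d>0$ with $\log|\Pi|\le d$. Each policy in $\Pi$ uses finitely many actions at each context. We assume

$$\mathbb E\sum_a r(a)\le s,\qquad s\in[1,\infty].\tag{3.1}$$

The choice $s=\infty$ allows all bounded rewards.

**The log** The learner receives $N$ independent triples $(x_t,a_t,y_t)$, where $a_t\sim\beta(\cdot|x_t,r_t)$ and $y_t=r_t(a_t)$. The logging policy $\beta$ is unknown. It may depend on $r$, which allows hidden confounding. The learner also knows a recorded propensity $b$ satisfying, almost surely and for all $a$,

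$$\beta(a|x,r)/\Gamma\le b(x,a)\le\beta(a|x,r).\tag{3.2}$$

Thus $\Gamma=1$ means exact propensities, and $\Gamma=\infty$ allows $b\equiv0$. A two-sided estimate within a factor $\sqrt\Gamma$ satisfies (3.2) after rescaling.

**Coverage** The mass of $\pi$ left uncovered by $\beta$ at level $C\ge1$ is

$$U_C(\pi\|\beta)=\mathbb E\sum_a\big(\pi(a|x)-C\beta(a|x,r)\big)_+ .$$

We call $\pi$ *covered* if $U_C(\pi\|\beta)=0$. This is single-policy concentrability. Only the comparator policy needs to be covered.

**Online exploration** A *deployment* chooses a policy using all data seen so far and runs it on a batch of fresh rounds. The learner has at most $J$ deployments and $m$ online rounds in total, so $J=m$ is full adaptivity. It then outputs any policy $\hat\pi$. The minimax regret is

$$\mathfrak R_J=\sup_{\mathcal X,\Pi,b}\ \inf_{\text{learner}}\ \sup_{P,\beta}\ \max_{\pi\in\Pi\text{ covered}}\big(V^\pi-\mathbb EV^{\hat\pi}\big).$$

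The inner supremum is over instances that satisfy (3.1) and (3.2) and have a covered policy. The learner knows $C$, $s$ and $\Gamma$. We use natural logarithms, set $0/0=0$, and abbreviate

$$L=\min\{C,K\},\qquad \sigma=\min\{\Gamma s,L\},\qquad \eta=\min\{1,Cd/N\}.$$

## 4 POLICY OPTIMIZATION WITH LIMITED ONLINE EXPLORATION

We first show how to reproduce the coverage of the logging policy. We then give the exploration algorithms and their minimax analysis.

### 4.1 Cloning the Coverage of an Unknown Logging Policy

Fix an inflation factor $c>1$ and a finite set $\mathcal C$ of coverage levels. For $i=(\pi,C)\in\Pi\times\mathcal C$, put $\mu_i=\pi/C$, and let $M=|\Pi||\mathcal C|$. Let $\mathcal A_x$ be the finite set of actions that $\Pi$ uses at $x$.

Algorithm 1 treats each $i$ as a claim that $\beta\ge\mu_i$. A claim gains weight when the log plays an action on which the current policy fails to cover it.

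---

**Algorithm 1** Coverage cloning

Set $\lambda=(c-1)/(c+1)$ and $w_1(i)=1$ for all $i$. For $t=1,\dots,N$:

1. Let $p_t\propto w_t$. At each context $x$, let $q_t(\cdot|x)$ and $\{g_{t,i}(x,\cdot)\}_i$ be a saddle point of
$$\min_{q\in\Delta(\mathcal A_x)}\ \max_{g_i\in[0,1]^{\mathcal A_x}}\ \sum_ip_t(i)\sum_a g_i(a)\big(\mu_i(a|x)-c\,q(a)\big).\tag{4.1}$$
Set $g_{t,i}(x,a)=0$ for $a\notin\mathcal A_x$.
2. Put $u_{t,i}=g_{t,i}(x_t,a_t)$ and $v_{t,i}=\sum_aq_t(a|x_t)g_{t,i}(x_t,a)$.
3. Update $w_{t+1}(i)=w_t(i)\big(1+\lambda(u_{t,i}-v_{t,i})\big)$.

**Output:** $\hat\beta=\frac1N\sum_tq_t$.

---

Problem (4.1) is a linear program, and it needs solving only at contexts that actually occur. On the support of its solution, $c\,q(a)$ is an upper quantile of $\mu_i(a|x)$ under $i\sim p_t$, at a level common to all actions.

**Theorem 4.1.** *For every $P$, every logging policy $\beta$ and every $(\pi,C)\in\Pi\times\mathcal C$,*

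$$\mathbb E\,U_{cC}(\pi\|\hat\beta)\le U_C(\pi\|\beta)+\frac{2c}{c-1}\cdot\frac{C\log M}{N}.$$

*With probability at least $1-\delta$, the same bound holds for $U_{cC}(\pi\|\hat\beta)$ itself, simultaneously for all $(\pi,C)$, with $\log(M^2/\delta)$ in place of $\log M$.*

Appendix A.1 contains the proof.

**Remark 4.2.** The theorem uses no rewards, no propensities and no assumption on $\beta$. Taking $\mathcal C=\{1,\dots,N\}$ preserves all these coverage levels with a single policy.

When $\beta$ depends only on $x$, the quantity $U_1$ is the average total variation distance, and $U_1\le U_c+c-1$. For $d\le N$, the choice $\mathcal C=\{1\}$ and $c=1+\sqrt{d/N}$ therefore gives

$$\mathbb E\,\mathrm{TV}(\beta,\hat\beta)\le2\min_{\pi\in\Pi}\mathrm{TV}(\beta,\pi)+O(\sqrt{d/N}).$$

This recovers the optimal factor 2 of Bousquet et al. (2019, 2021), for conditional distributions.

The next proposition, proved in Appendix B.4, shows that the clone must leave the convex hull of $\Pi$ and that its rate is nearly optimal.

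**Proposition 4.3.** *Let $C\ge2$ be an integer.*

*(i) For every $c>1$ there is an instance in which all policies are covered, yet every possibly random mixture $q$ of policies in $\Pi$ has $\max_\pi\mathbb E\,U_{cC}(\pi\|q)\ge1/(10c)$.*

*(ii) Let $D=\lfloor d/\log(4C)\rfloor\ge1$. There is a class with $\log|\Pi|\le d$ such that every estimator $\hat\beta$ based on logged contexts and actions has $\mathbb E\,U_{2C}(\pi\|\hat\beta)\ge\frac14\min\{1,CD/(2N)\}$ for some instance and some covered $\pi$.*

### 4.2 Exploration Design and Policy Selection

The following two routines take $n$ rounds of data with recorded propensities $b_t=b(x_t,a_t)$. For online data, $b$ is the deployed policy itself.

**Design** Given $C$ and $\gamma>0$, start from the uniform distribution $p_1$ on $\Pi$. In round $t$, let $q_t=\sum_\pi p_t(\pi)\pi$ and

$$G_{t,\pi}=y_t\,\min\Big\{1,\frac{\pi(a_t|x_t)}{Cb_t}\Big\}\,\frac{\gamma\pi(a_t|x_t)}{q_t(a_t|x_t)+\gamma\pi(a_t|x_t)},$$

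where the minimum is read as 1 if $b_t=0$. Update $p_{t+1}(\pi)\propto p_t(\pi)(1+G_{t,\pi})$. Then $\mathrm{Design}(\text{data},C,\gamma)$ returns $\bar q=\frac1n\sum_tq_t$. The update favors policies that earn reward on actions the current mixture rarely plays.

**Selection** $\mathrm{Select}(\text{data},\gamma)$ returns a maximizer over $\Pi$ of

$$\widehat V^\pi=\frac1{\gamma n}\sum_t\log\Big(1+\gamma y_t\frac{\pi(a_t|x_t)}{b_t}\Big).$$

---

**Algorithm 2** Policy optimization with at most two deployments

**Plan 0** (for $\Gamma<\infty$). Output $\mathrm{Select}\big(\text{log},\sqrt{d/(CN)}\big)$.

**Plan 1.** Let $\gamma$ minimize $\frac32\eta\min\{1,2\gamma K\}+3\gamma\sigma+d/(\gamma m)$.

1. Compute $\bar q=\mathrm{Design}(\text{log},C,2\gamma+1/K)$.
2. For $m$ rounds, deploy the equal mixture of $\bar q$ and the uniform policy. If $K=\infty$, deploy $\bar q$.
3. Output $\mathrm{Select}(\text{online data},\gamma)$.

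**Plan 2** (for $s<\infty$). Let $m'=\lfloor m/2\rfloor$ and $\gamma=\sqrt{d/(sm')}$.

1. If $C\le K$, run Algorithm 1 with $c=2$ and $\mathcal C=\{C\}$, and deploy $\hat\beta$ for $m'$ rounds. Otherwise deploy the uniform policy for $m'$ rounds.
2. Deploy $\mathrm{Design}(\text{first batch},2L,\gamma)$ for $m'$ rounds.
3. Output $\mathrm{Select}(\text{second batch},\gamma)$.

---

### 4.3 Minimax Analysis

The upper bounds hold for every comparator, covered or not.

**Theorem 4.4.** *Let $N\ge1$ and $m\ge2$. For every $\pi\in\Pi$, the quantity $V^\pi-\mathbb EV^{\hat\pi}-U_C(\pi\|\beta)$ is at most*

$$
\begin{aligned}
&\Gamma-1+2\sqrt\eta&&\text{under Plan 0},\\
&4\sqrt{\sigma d/m}+4\min\big\{\eta,\sqrt{\eta Kd/m}\big\}&&\text{under Plan 1},\\
&5\sqrt{sd/m}+9Ld/m+4(Cd/N)\mathbf 1\{C\le K\}&&\text{under Plan 2}.
\end{aligned}
$$

Appendix A.2 contains the proof. Our main result is that no other use of the data does substantially better. Define

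$$
e_0=\Gamma-1+\sqrt\eta,\qquad
e_1=\sqrt{\frac{\sigma d}m}+\min\Big\{\eta,\sqrt{\frac{\eta Ld}m}\Big\},\qquad
e_2=\sqrt{\frac{sd}m}+\frac{Ld}m,
$$

and let $\mathcal E_J=\min\{1,e_0,\dots,e_{\min(J,2)}\}$.

**Theorem 4.5.** *There is a universal constant $c_0>0$ with the following property. Let $L\ge8$, $d\ge\log L$, $2\le m\le N$ and $s,\Gamma\in[1,\infty]$. For every number of deployments $J\ge0$,*

$$\frac{c_0}{\log L}\,\mathcal E_J\ \le\ \mathfrak R_J\ \le\ 13\,\mathcal E_J .$$

*The lower bound holds even if all policies in $\Pi$ are deterministic and covered, rewards are binary with $\sum_ar(a)\le s$ surely, and $\beta$ depends only on the observed context.*

The upper bound follows from Theorem 4.4 by running the best available plan. Indeed, $K<C$ gives $L=K$, while $K\ge C$ gives $Kd/m\ge Ld/m\ge Cd/N\ge\eta$. The lower bound is proved in Appendix B.

**Remark 4.6.** The upper bounds apply to the parametric policies of Yang et al. (2023). Suppose $\|\nabla_\theta\log\pi_\theta\|\le G$ on a ball of radius $R$ in $\mathbb R^p$. Moving to a $1/(GN)$-net changes action probabilities by a factor of at most $e^{1/N}$, so it changes $V^\pi$ and $U_C$ by at most $2/N$. We may therefore take $d=p\log(1+2RGN)$.

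### 4.4 Extension to Infinite Policy Classes

Let $\Pi$ now be any class of deterministic policies. Call it *hybrid learnable* if, for every $C$ and $\epsilon>0$, some finite $N$ and $m$ give expected regret at most $\epsilon$ against every covered policy, on all instances with $\Gamma=s=\infty$.

The DS dimension $d_{\rm DS}$ is the largest $n$ with the following property. On some $n$ contexts there is a finite nonempty set of restrictions of $\Pi$ in which every member has, for each context, another member differing from it at that context only.

We use one published result (Daniely and Shalev-Shwartz, 2014; Brukhim et al., 2022). A class is PAC learnable from realizable examples $(x,\pi(x))$ if and only if $d_{\rm DS}<\infty$. In that case $\widetilde O(d_{\rm DS}^{3/2})$ examples suffice for any fixed constant error.

**Theorem 4.7.** *Suppose a deterministic supervised learner has expected error at most $1/3$ from $n_0$ examples, for every context distribution and every target in $\Pi$. For $4\le m\le N$, there is a learner with at most $J$ deployments whose regret against every covered policy is $O(\eta+\mathcal E_J)$, computed with $d=O(n_0\log^2N)$.*

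*Consequently, $\Pi$ is hybrid learnable if and only if $d_{\rm DS}<\infty$.*

Appendix A.3 contains the proof. When $K\ge C$ we have $\eta\le\mathcal E_J$, so the rate has the same form as for finite classes.

## 5 IMPLICATIONS

**Accurate propensities reduce the online budget.** Take one-hot rewards and $K\ge C$. Table 1 gives the online budget that is necessary and sufficient for a small regret $\epsilon$. By Theorem 4.4, a log of size $O(Cd/\epsilon)$ suffices for every finite entry. By Theorem 4.5, a longer log does not improve the entries.

Table 1: Online budget for regret $\epsilon$, up to constants and powers of $\log C$.

| Propensities | No deployment | One deployment | Two or more |
|---|---|---|---|
| Within a factor 2 | impossible | $d/\epsilon^2$ | $d/\epsilon^2$ |
| Within a factor $\Gamma\in[2,C]$ | impossible | $\Gamma d/\epsilon^2$ | $d/\epsilon^2+\min\{\Gamma d/\epsilon^2,\,Cd/\epsilon\}$ |
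| Absent | impossible | $Cd/\epsilon^2$ | $d/\epsilon^2+Cd/\epsilon$ |

**With exact propensities, exploration has a threshold.** Let $\Gamma=1$ and $s\le C\le K$. Up to logarithms, a budget below $sN/C$ does not improve on the offline error $\sqrt{Cd/N}$. Above it, the error falls as $\sqrt{sd/m}$, down to a floor of $Cd/N$, which is the square of the offline error.

**Neither source suffices alone.** Without propensities, the log cannot rank even two covered policies (take $D=1$ and $k=2$ in Appendix B). Without a log, no finite online budget learns the constant policies over infinitely many actions when a single unknown action is rewarded. Both classes are hybrid learnable.

## 6 CONCLUSION AND FUTURE WORK

We determined the minimax regret of policy optimization from a biased log and a limited online budget, up to a factor $O(\log\min\{C,K\})$. Two deployments suffice, because the coverage of a logging policy can be learned even when the policy itself cannot.

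The results are statistical. The algorithms keep a weight for every policy and are tuned with $C$, $s$ and $\Gamma$. Attaining the same rates with an optimization oracle or with gradient steps remains open. So do the exact logarithmic factor and the extension to problems with state transitions.

## A ANALYSIS OF THE ALGORITHMS

Throughout, $\mathbb E_t$ denotes expectation given the rounds before $t$.

### A.1 Coverage Cloning

*Proof of Theorem 4.1.*

**Step 1: properties of the saddle point.** Fix $t$ and $x$ and drop them from the notation. The game (4.1) is bilinear on compact convex sets, so it has a saddle point.

Put $\bar g=\sum_ip(i)g_i$. As a best response, $q$ maximizes $\langle\bar g,q\rangle$ over $\Delta(\mathcal A_x)$. Since $\bar g$ vanishes outside $\mathcal A_x$,

$$\bar g(a)\le\langle\bar g,q\rangle\quad\text{for all }a\in\mathcal A.\tag{A.1}$$

All weights are positive because $\lambda<1$. Hence each $g_i$ is a best response, which means $\langle g_i,\mu_i-cq\rangle=\sum_a(\mu_i(a)-cq(a))_+$. For any distribution $\nu$ on $\mathcal A$ we also have $\langle g_i,\mu_i-\nu\rangle\le\sum_a(\mu_i(a)-\nu(a))_+$. Subtracting gives

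$$\sum_a(\mu_i(a)-cq(a))_+-\sum_a(\mu_i(a)-\nu(a))_+\le\langle g_i,\nu\rangle-c\langle g_i,q\rangle.\tag{A.2}$$

**Step 2: the total weight does not grow.** By (A.1), $\sum_ip_t(i)(u_{t,i}-v_{t,i})\le0$, whichever action is logged. So $\sum_iw_{N+1}(i)\le M$. Fix $i=(\pi,C)$ and omit it from the subscripts. Then

$$\prod_{t=1}^N\big(1+\lambda(u_t-v_t)\big)\le M.\tag{A.3}$$

**Step 3: a supermartingale.** Define

$$\delta_t=\frac{U_{cC}(\pi\|q_t)-U_C(\pi\|\beta)}{C},$$

which is determined by the rounds before $t$. Apply (A.2) with $\nu=\beta(\cdot|x_t,r_t)$ and average over $(x_t,r_t)$. This gives $\delta_t\le\mathbb E_t[u_t-cv_t]$.

Let $\kappa=\lambda/(1+\lambda)=(c-1)/(2c)$, so that $\kappa c=\lambda/(1-\lambda)$. For $u,v\in[0,1]$,

$$\frac1{1+\lambda(u-v)}\le1-\kappa(u-cv).$$

Indeed, the left side is convex, the right side is affine, and the inequality holds at the four corners of the square. Therefore

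$$\mathbb E_t\Big[\frac{e^{\kappa\delta_t}}{1+\lambda(u_t-v_t)}\Big]\le e^{\kappa\delta_t}(1-\kappa\delta_t)\le1.$$

The product of these ratios over $t$ has expectation at most 1. With (A.3), this gives $\mathbb E\exp(\kappa\sum_t\delta_t)\le M$. Since $U_{cC}(\pi\|\cdot)$ is convex,

$$\mathbb E\exp\Big(\frac{\kappa N}{C}\big[U_{cC}(\pi\|\hat\beta)-U_C(\pi\|\beta)\big]\Big)\le M.$$

Jensen's inequality gives the first claim. Markov's inequality and a union bound over the $M$ indices give the second. ∎

### A.2 Design and Selection

Both routines are analyzed through the smoothing bias

$$B_\gamma(\pi\|q)=\mathbb E\sum_ar(a)\,\frac{\gamma\pi^2}{q+\gamma\pi}.$$

Here and below we omit the arguments of policies inside sums. The bias lies in $[0,1]$ and is convex in $q$.

**Lemma A.1.** *Given $n$ rounds from $\beta$ satisfying (3.2) with $\Gamma<\infty$, the output of Select satisfies, for every $\pi\in\Pi$,*

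$$V^\pi-\mathbb EV^{\hat\pi}\le B_\gamma(\pi\|\beta)+\frac d{\gamma n}+\Gamma-1.$$

*Moreover, $B_\gamma(\pi\|\beta)\le U_C(\pi\|\beta)+\gamma C$.*

*Proof.* By (3.2), $\mathbb E[y_t\pi(a_t|x_t)/b_t]\le\Gamma V^\pi$. Independence and $1+z\le e^z$ give $\mathbb E\exp\big(\gamma n(\widehat V^\pi-\Gamma V^\pi)\big)\le1$. Summing over $\Pi$ and applying Jensen's inequality,

$$\mathbb E\widehat V^{\hat\pi}\le\Gamma\,\mathbb EV^{\hat\pi}+\frac d{\gamma n}\le\mathbb EV^{\hat\pi}+\Gamma-1+\frac d{\gamma n}.$$

For $y\in[0,1]$ and $w\ge0$, we have $\log(1+\gamma yw)\ge\gamma yw/(1+\gamma w)$. Using $b\le\beta$ and taking $w=\pi/\beta$,

$$\mathbb E\widehat V^\pi\ge\mathbb E\sum_ar(a)\frac{\beta\pi}{\beta+\gamma\pi}=V^\pi-B_\gamma(\pi\|\beta).$$

The first claim follows because $\widehat V^{\hat\pi}\ge\widehat V^\pi$. For the second, $\pi\le(\pi-C\beta)_++C\beta$ gives

$$\frac{\gamma\pi^2}{\beta+\gamma\pi}\le(\pi-C\beta)_++\gamma C\pi.$$

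Sum over $a$ and use $r\le1$. ∎

**Lemma A.2.** *Given $n$ rounds from $\beta$ satisfying (3.2) with $\Gamma\le\infty$, the output of Design satisfies, for every $\pi\in\Pi$,*

$$\mathbb EB_\gamma(\pi\|\bar q)\le U_C(\pi\|\beta)+\frac32\Big(\frac{Cd}n+\gamma\min\{\Gamma s,C\}\Big).$$

*Proof.* In round $t$, the total unnormalized weight is multiplied by $1+\langle p_t,G_t\rangle$. Also $\log(1+G)\ge\frac23G$ on $[0,1]$. Comparing the weight of $\pi$ with the total weight gives

$$\frac23\sum_tG_{t,\pi}\le d+\sum_t\langle p_t,G_t\rangle.\tag{A.4}$$

Write $h_\pi=\gamma\pi/(q_t+\gamma\pi)\in[0,1]$. Since $b\le\beta$,

$$C\,\mathbb E_tG_{t,\pi}\ge\mathbb E_t\sum_ar(a)\min\{C\beta,\pi\}\,h_\pi\ge B_\gamma(\pi\|q_t)-U_C(\pi\|\beta).$$

Pointwise, $\sum_\pi p_t(\pi)h_\pi\le\gamma\sum_\pi p_t(\pi)\pi/q_t\le\gamma$. Hence $\langle p_t,G_t\rangle\le\gamma$. If $\Gamma<\infty$, then $\beta\le\Gamma b$ and $\pi\le1$ also give

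$$C\,\mathbb E_t\langle p_t,G_t\rangle\le\Gamma\,\mathbb E_t\sum_ar(a)\sum_\pi p_t(\pi)\,\pi h_\pi\le\gamma\Gamma s.$$

Multiply (A.4) by $3C/(2n)$, take expectations, and use the convexity of $B_\gamma$. ∎

*Proof of Theorem 4.4.* Write $U=U_C(\pi\|\beta)$.

**Plan 0.** Lemma A.1 bounds the regret by $U+\Gamma-1+2\sqrt{Cd/N}$. Regret never exceeds 1, so $Cd/N$ may be replaced by $\eta$.

**Plan 1.** Let $\gamma'=2\gamma+1/K$. Lemma A.2, together with $B_{\gamma'}\le1$ and $1/\gamma'\le K$, gives

$$\mathbb EB_{\gamma'}(\pi\|\bar q)\le U+\tfrac32(\eta+\gamma'\sigma).$$

The deployed policy $q$ satisfies $2q\ge\bar q+1/K$. Since $\pi\le1$, it follows that $2(q+\gamma\pi)\ge\bar q+\gamma'\pi$. Hence

$$B_\gamma(\pi\|q)\le\frac{2\gamma}{\gamma'}B_{\gamma'}(\pi\|\bar q),\qquad\text{where }\frac{2\gamma}{\gamma'}\le\min\{1,2\gamma K\}.$$

Condition on the log and apply Lemma A.1 to the online data, whose propensities are exact. The regret is at most

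$$U+\tfrac32\eta\min\{1,2\gamma K\}+3\gamma\sigma+\frac d{\gamma m}.$$

At $\gamma=\sqrt{d/(\sigma m)}$, this is at most $U+\frac32\eta+4\sqrt{\sigma d/m}$. For finite $K$, at $\gamma=\sqrt{d/((\sigma+K\eta)m)}$ it is at most $U+4\sqrt{(\sigma+K\eta)d/m}$. The minimizing $\gamma$ satisfies both bounds.

**Plan 2.** Let $q^{(1)}$ and $q^{(2)}$ be the two deployed policies. If $C\le K$, Theorem 4.1 gives $\mathbb EU_{2L}(\pi\|q^{(1)})\le U+4Cd/N$. Otherwise $q^{(1)}$ is uniform and $U_{2L}(\pi\|q^{(1)})=0$.

Apply Lemma A.2 to the first batch and Lemma A.1 to the second, each conditionally on the past and with exact propensities. The regret is at most

$$\mathbb EB_\gamma(\pi\|q^{(2)})+\frac d{\gamma m'}\le\mathbb EU_{2L}(\pi\|q^{(1)})+\frac{3Ld}{m'}+\frac52\sqrt{\frac{sd}{m'}}.$$

Finally, use $m'\ge m/3$. ∎

### A.3 Infinite Classes

The proof builds a finite class from the log by boosting-based compression (David et al., 2016). Cohen et al. (2025) use such a reduction in supervised learning.

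*Proof of Theorem 4.7.* Put $n=\lfloor N/2\rfloor$, $T=\lceil18\log(2n)\rceil$ and $d=n_0T\log n+1$. If $n<2n_0T$, then $\eta$ is at least a positive constant and there is nothing to prove. Assume otherwise.

**A finite class.** For a sequence $I\in[n]^{n_0T}$, split the indexed pairs $(x_t,a_t)$ into $T$ groups of size $n_0$. Run the supervised learner on each group, with an arbitrary fixed output on inputs where it is undefined. Let $h_I$ be the plurality vote of the $T$ outputs. The class $\mathcal H=\{h_I\}$ has $\log|\mathcal H|\le d$.

**A consistent member.** Fix a covered $\pi$. Let $S$ consist of those among the first $n$ logged pairs that have $a_t=\pi(x_t)$. We claim that some $h_I$ agrees with all of $S$. This is trivial if $S$ is empty.

Otherwise, for every distribution on $S$, some $n_0$-tuple from $S$ makes the supervised learner err with probability at most $1/3$. By the minimax theorem, there is a distribution over such tuples under which each point of $S$ is misclassified with probability at most $1/3$. Draw $T$ tuples independently from it. By Hoeffding's inequality, a given point lacks a correct strict majority with probability at most $e^{-T/18}\le1/(2n)$. A union bound over $S$ proves the claim.

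**Its error.** Let $\mathrm{err}(h)=\Pr(h(x)\ne\pi(x))$. Fix $I$ and condition on the pairs it indexes. By coverage, each other pair independently satisfies $a_t=\pi(x_t)\ne h_I(x_t)$ with probability at least $\mathrm{err}(h_I)/C$. Hence

$$\Pr\big(\text{some }h_I\text{ agrees with }S\text{ and has }\mathrm{err}(h_I)>\epsilon\big)\le n^{n_0T}e^{-(n-n_0T)\epsilon/C}.$$

Integrating in $\epsilon$, a consistent member $h$ satisfies $\mathbb E\,\mathrm{err}(h)\le\min\{1,2Cd/n\}=O(\eta)$.

Both $V^\pi-V^h$ and $U_C(h\|\beta)$ are at most $\mathrm{err}(h)$. Now apply Theorem 4.4 with class $\mathcal H$, comparator $h$ and the unused half of the log. The regret against $\pi$ is $O(\eta+\mathcal E_J)$.

**The characterization.** If $d_{\rm DS}<\infty$, then $n_0$ is finite, and $\eta+e_1\to0$ as $m=N\to\infty$. So $\Pi$ is hybrid learnable.

Conversely, take a supervised problem with target $\pi\in\Pi$. Set $\beta=\pi$, $b=0$ and $r(a)=\mathbf 1\{a=\pi(x)\}$. Then $N+m$ labeled examples simulate the log and the online rounds. If $\hat\pi$ has expected regret at most $\epsilon$, its most likely action has expected classification error at most $2\epsilon$. Thus a hybrid learnable class is PAC learnable, and $d_{\rm DS}<\infty$. ∎

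## B LOWER BOUNDS

We first make two reductions.

First, we may assume $s\le L$. Lowering $s$ to $L$ only shrinks the set of instances and leaves $e_0$ and $e_1$ unchanged. At $s=L$ we have $e_1\le2e_2$, so $\mathcal E_J$ changes by a factor of at most 2.

Second, let $D=\lfloor d/\log L\rfloor\ge d/(2\log L)$. In B.1–B.3, the quantities $\eta$, $e_j$ and $\mathcal E_J$ are computed with $D$ in place of $d$. This lowers them by a factor of at most $2\log L$. It suffices to prove $\mathfrak R_J\gtrsim\mathcal E_J$, where $\gtrsim$ hides a universal constant.

### B.1 Hard Instances

Fix an integer $k$ with $2\le k\le L/2$ and a mass $\rho\in(0,1]$. The contexts $j=1,\dots,D$ have probability $\rho/D$ each. The class $\Pi$ consists of all maps from these contexts to the arms $1,\dots,k$, so $\log|\Pi|\le d$.

All other actions, including a dummy action 0, have zero reward. One further context carries the remaining probability. There, all rewards vanish, and the logger and all policies play action 0.

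Let $s_0=\lfloor s\rfloor\ge s/2$. At each context $j$, the arms have mean rewards satisfying

$$v_-\le v_a\le v_+\le\tfrac12,\qquad\sum_av_a\le s_0.\tag{B.1}$$

To realize these means, lay half-open intervals of lengths $v_a$ end to end. Draw $\xi$ uniformly from $[0,1)$, and set $r(a)=1$ if interval $a$ meets $\xi+\mathbb Z$ and $r(a)=0$ otherwise. Then $\sum_ar(a)\le s_0$ surely.

We use two loggers. Both record $b(j,a)=1/C$ for every arm, and both cover every policy.

**Honest logger** It plays each arm with probability $1/C$ and plays action 0 otherwise. All its recorded propensities are exact.

**Masking logger** Suppose $v_->0$. Put $\omega=v_+/v_-$ and assume

$$\omega\le\Gamma,\qquad\min\{\omega k,\ 2k+\omega s_0\}\le L/2.\tag{B.2}$$

For each arm, set

$$C\beta(a|j,r)=\begin{cases}v_+/v_a&\text{if }r(a)=1,\\ (1-v_-)/(1-v_a)&\text{if }r(a)=0,\end{cases}$$

and give the remaining probability to action 0.

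We check (3.2). For $0<p\le p'\le\frac12$, we have $(1-p)/(1-p')\le p'/p$. So the first case above lies in $[1,\omega]$ and the second lies in $[1,\min\{2,\omega\}]$, which settles the arms.

By (B.2), the total probability of the arms lies between $k/C$ and $S_+=\min\{\omega k/C,\frac12\}$. Record $b(j,0)=1-S_+$. Then

$$1\le\frac{\beta(0|j,r)}{b(j,0)}\le\frac{1-k/C}{1-S_+}\le\frac{S_+}{k/C}\le\omega,$$

which settles action 0.

Under this logger, each arm appears at context $j$ with reward 1 with probability $v_+/C$, and with reward 0 with probability $(1-v_-)/C$. **The law of the log therefore does not depend on the means $v_a$.**

Write $N'=N$ for the honest logger and $N'=0$ for the masking logger.

### B.2 Two Testing Lemmas

We use the bound $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$ on the Bernoulli relative entropy. Both lemmas assume (B.1), and also (B.2) when the logger masks.

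**Lemma B.1.** *At each context independently, give one uniformly random arm mean $v_+$ and the other arms mean $v_-=v_+-\Delta$. If*

$$\frac{2\Delta^2}{v_+}\cdot\frac\rho D\Big(\frac mk+\frac{N'}C\Big)\le\frac18,$$

*then every learner, however adaptive, has average regret at least $\rho\Delta/4$.*

*Proof.* Fix a context $j$ and the means at all other contexts. Let $\mathbb P_a$ be the law of all observations and the output when arm $a$ is best at $j$. Let $\mathbb P_\circ$ be the law when all arms at $j$ have mean $v_-$.

Let $m_a$ be the expected number of online plays of $a$ at $j$ under $\mathbb P_\circ$, so that $\sum_am_a\le\rho m/D$. The chain rule gives

$$\mathrm{KL}(\mathbb P_\circ\|\mathbb P_a)=\Big(m_a+\frac{\rho N'}{DC}\Big)\mathrm{kl}(v_-,v_+).$$

By the hypothesis, the average of this over $a$ is at most $1/8$. Pinsker's and Jensen's inequalities give

$$\frac1k\sum_a\mathbb E_a\hat\pi(a|j)\le\frac1k+\frac14\le\frac34.$$

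Every other action loses at least $\Delta$. Summing over the contexts proves the claim. ∎

**Lemma B.2.** *Let $k=2\ell$ and group the arms into $\ell$ pairs. At each context independently, choose a uniformly random pair and give its arms the means $\frac14\pm\Delta$ in uniformly random order. Give the other arms mean $v_-$. Suppose that $v_-\le\frac18$, $\Delta\le\frac18$ and*

$$\frac{40\Delta^2\rho m}{D\ell}\le\frac12,\qquad\frac{\rho N'}{CD}\le\frac1{16}.$$

*Then every learner with one deployment has average regret at least $\rho\Delta/4$.*

*Proof.* Fix $j$ and the means at the other contexts. Let $\mathbb P_{i,\pm}$ be the law for pair $i$ and order $\pm$ at $j$. Define $\mathbb Q_{i,\pm}$ in the same way, except that the log is drawn with all arms at $j$ having mean $v_-$.

We have $\mathrm{TV}(\mathbb P_{i,\pm},\mathbb Q_{i,\pm})\le2\rho N'/(CD)\le\frac18$. For the masking logger, the two logs have the same law. For the honest logger, they can be coupled to agree unless pair $i$ is logged at $j$.

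Under $\mathbb Q_{i,\pm}$, the law of the deployed policy $q$ does not depend on $(i,\pm)$. Both relative entropies between the means $\frac14\pm\Delta$ are at most $40\Delta^2$. Hence

$$\frac1\ell\sum_i\mathrm{KL}(\mathbb Q_{i,+}\|\mathbb Q_{i,-})\le\frac1\ell\sum_i40\Delta^2\,\frac{\rho m}D\,\mathbb E\,q(\text{pair }i\,|\,j)\le\frac12.$$

By Pinsker's and Jensen's inequalities, the average total variation distance between $\mathbb Q_{i,+}$ and $\mathbb Q_{i,-}$ is at most $\frac12$. So the average mass that $\hat\pi$ puts on the best arm is at most $\frac34$ under the $\mathbb Q$ laws, and at most $\frac78$ under the $\mathbb P$ laws. Every other action loses at least $2\Delta$. Summing over the contexts proves the claim. ∎

### B.3 Proof of the Lower Bound in Theorem 4.5

We apply the two lemmas with five choices of parameters.

**(1) For every $J$: $\mathfrak R_J\gtrsim T_1:=\min\{\eta,LD/m\}$.**

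Use Lemma B.1 with the honest logger and

$$k=\lfloor L/2\rfloor\ge L/4,\qquad v_-=0,\qquad v_+=\tfrac12,\qquad\rho=T_1/40.$$

The left side of its condition is at most $4/40+1/40=1/8$.

**(2) For every $J$: $\mathfrak R_J\gtrsim T_2:=\min\{1,e_0,\sqrt{sD/m}\}$.**

Take $k=\min\{2s_0,\lfloor L/4\rfloor\}$, so that $k\ge\max\{2,s/8\}$. Take $\rho=1$, $v_+=\frac12$ and $v_-=\frac12-\Delta$. The means sum to at most $k/2\le s_0$. Use the honest logger with

$$\Delta=\tfrac1{20}\min\{\sqrt\eta,\sqrt{sD/m}\},$$

and the masking logger with

$$\Delta=\tfrac1{20}\min\{1,\Gamma-1,\sqrt{sD/m}\}.$$

In the second case $\omega\le1+4\Delta\le\min\{2,\Gamma\}$, so (B.2) holds. In both cases, the left side of the condition of Lemma B.1 is at most $4\cdot9/400<1/8$. The two minima sum to at least $T_2$, which proves the claim.

The same argument with no online rounds gives $\mathfrak R_0\gtrsim\mathcal E_0$.

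**(3) For every $J$, if $\sigma>32s$: $\mathfrak R_J\gtrsim T_3:=\min\{1,LD/m,\sqrt{\sigma D/m}\}$.**

Use Lemma B.1 with the masking logger, $\rho=1$ and

$$\omega=\frac\sigma{8s}>4,\qquad v_+=\frac{T_3}{256},\qquad v_-=\frac{v_+}\omega,\qquad k=\Big\lfloor\min\Big\{\frac L8,\frac\sigma{T_3}\Big\}\Big\rfloor\ge4.$$

The means sum to at most $1/256+s/32\le s_0$. Also $\omega\le\Gamma$ and $2k+\omega s_0\le3L/8$. So (B.1) and (B.2) hold.

By the definition of $T_3$,

$$k\ge\tfrac1{16}\min\{L,\sigma/T_3\}\ge\frac{T_3m}{16D}.$$

The left side of the condition is thus at most $2v_+m/(Dk)\le1/8$. The claim follows since $\Delta\ge v_+/2$.

**(4) If $\sigma>32s$: $\mathfrak R_1\gtrsim T_4:=\min\{1,\sqrt{\sigma D/m}\}$.**

Use Lemma B.2 with the masking logger, $\rho=1$ and

$$\omega=\frac\sigma{8s},\qquad v_+=\frac12,\qquad v_-=\frac1{2\omega}<\frac18,\qquad\ell=\Big\lfloor\frac\sigma{32}\Big\rfloor\ge\frac\sigma{64},\qquad\Delta=\frac{T_4}{80}.$$

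The means sum to at most $\frac12+\frac s4\le s_0$. Also $\omega\le\Gamma$ and $2k+\omega s_0\le\sigma/4$. So (B.1) and (B.2) hold. Finally, $40\Delta^2m/(D\ell)\le40\cdot64/6400<\frac12$.

**(5) $\mathfrak R_1\gtrsim T_5:=\min\{\eta,\sqrt{\eta LD/m}\}$.**

Use Lemma B.2 with the honest logger, $v_-=0$, $v_+=\frac12$ and

$$\ell=\lfloor L/4\rfloor\ge L/8,\qquad\rho=\eta/16,\qquad\Delta=\tfrac18\min\big\{1,\sqrt{LD/(\eta m)}\big\}.$$

The means sum to $\frac12$. The two quantities in the conditions are at most $20/64$ and $1/16$. The resulting bound is $\rho\Delta/4=T_5/512$.

**Combining the bounds.** From the definitions,

$$\min\{e_1,e_2\}\le\sqrt{sD/m}+\min\big\{\eta+\sqrt{\sigma D/m},\ LD/m\big\}.$$

For $z_0\ge0$, the map $z\mapsto\min\{z,z_0\}$ is subadditive on $[0,\infty)$. Therefore

$$\mathcal E_2\le T_1+T_2+\min\{e_0,T_3\},\qquad\mathcal E_1\le\min\{e_0,T_4\}+T_5.$$

If $\sigma\le32s$, both minima on the right are at most $\sqrt{32}\,T_2$. Otherwise (3) and (4) control them. Hence $\mathfrak R_1\gtrsim\mathcal E_1$, and $\mathfrak R_J\gtrsim\mathcal E_2=\mathcal E_J$ for all $J\ge2$.

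**Removing hidden confounding.** Append to each context a uniform tag $u\in[H]$, which $\Pi$ and $b$ ignore. If the tag is independent of the rewards, the proofs above apply unchanged after averaging $\hat\pi$ and $q$ over $u$.

Now instead draw one reward vector $r^{j,u}$ for each tagged context, independently and once and for all. Let the logger use $\beta(\cdot|j,r^{j,u})$ there. Every realization is an admissible instance in which the logger depends only on the observed context.

The two experiments can be coupled to agree unless a tag repeats, which has probability at most $(N+m)^2/H$. Given the means, the rewards at unseen tags are independent of the observations. The seen tags have total probability at most $(N+m)/H$. So the average regrets against the planted policy differ by $O((N+m)^2/H)$. Taking $H$ large completes the proof. ∎

### B.4 Proof of Proposition 4.3

(i) Take $n=\lceil4c\rceil$ equally likely contexts, actions $0,\dots,C-1$ and a uniform logger. For $a\ge1$, let $\pi_{j,a}$ play $a$ at context $j$ and play 0 elsewhere. All these policies are covered.

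For any random mixture $q$ of them, some pair $(j,a)$ has $\mathbb Eq(a|j)\le1/(n(C-1))$. For that pair,

$$\mathbb EU_{cC}(\pi_{j,a}\|q)\ge\frac1n\Big(1-\frac{cC}{n(C-1)}\Big)\ge\frac1{2n}\ge\frac1{10c}.$$

(ii) Use the contexts and policy class of B.1, with $D$ as in the proposition, $k=4C$ arms and $\rho=\min\{1,CD/(2N)\}$. Draw $\pi$ uniformly from $\Pi$. At context $j$, let the logger play $\pi(j)$ with probability $1/C$ and action 0 otherwise.

With probability at least $1-\rho N/(CD)\ge\frac12$, the arm $\pi(j)$ is never logged at $j$. On that event it is uniform given the log, so the conditional mean of $\hat\beta(\pi(j)|j)$ is at most $1/(4C)$. The conditional mean of $\big(1-2C\hat\beta(\pi(j)|j)\big)_+$ is then at least $\frac12$. Summing over $j$ gives an average uncovered mass of at least $\rho/4$. ∎
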